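\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\Agg}{Agg}
\DeclareMathOperator{\diag}{diag}

\title{\bf Spectrally Robust Muon: The Minimax Byzantine\\ Error Floor for Matrix-Valued Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon performs well under Byzantine attacks in experiments, but its existing robustness analysis treats all norms alike and gives an error floor proportional to the total data heterogeneity. We show that orthogonalization does more: it caps the damage that the adversary can cause in each singular direction. We construct polynomial-time aggregators that, under any honest majority, bound every singular value of the aggregation error by the spectrum of the honest disagreement. With these aggregators, Muon minimizes star-convex objectives up to an error of order $\sum_j\min\{R^2L_j,\sqrt\delta R\zeta_j\}$. Here $L_j$ and $\zeta_j$ are the curvature and heterogeneity spectra, $R$ bounds the operator norm of a solution, and $\delta$ is the Byzantine fraction. We prove that this floor is minimax optimal for every pair of spectra. It stays finite under unbounded heterogeneity. In the worst case, SGD, normalized SGD, signSGD and Adam, combined with any of the standard robust aggregators, lose a factor proportional to the matrix dimension, however long they run. For non-convex objectives, a variant of Muon drives each singular value of the gradient to its own floor, so that low-rank heterogeneity leaves only a low-rank gradient.
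\end{abstract}

\section{Introduction}

Most parameters of a modern neural network are arranged in matrices. Optimizers such as SGD and Adam ignore this arrangement. Muon \citep{jordan} uses it: the momentum matrix is replaced by its polar factor before each step.

The theory of Muon views this step as linear minimization over an operator-norm ball \citep{pethick,kovalev}. Under matrix-valued smoothness and noise conditions, this gives dimension-free rates \citep{an,kb}. Lower bounds and separations from Euclidean methods are also known \citep{zhanglin,hubler,tao}. All of these results concern the \emph{speed} of convergence.

In distributed training, some workers may be \emph{Byzantine} and send arbitrary messages. The usual defense applies a robust aggregator \citep{blanchard,yin,pillutla,nnm} to the workers' momenta \citep{history}. When the honest workers hold different data, an error floor remains that no amount of training removes \citep{bucketing,shi}. This floor is expressed through one number. It is usually the variance of the honest gradients, or the top eigenvalue of their covariance when the aggregator is a spectral filter \citep{caf}.

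\citet{source} brought the two subjects together, following the Euclidean analyses of \citet{yang} and \citet{bolatov}. For $d\times m$ matrices with $d\le m$, they prove two floors for Muon. One is proportional to the nuclear-norm heterogeneity. The other is proportional to $\sqrt{\delta d}$ times the Euclidean heterogeneity, and they ask whether the factor $\sqrt d$ can be avoided. Their experiments also test whether the matrix geometry itself makes training less sensitive to attacks. Their proofs cannot settle this, because they are the same for every norm. Two questions remain. What is the best accuracy achievable for a matrix-valued model under attack? And does Muon achieve something that SGD and Adam cannot?

We answer both. Describe the curvature and the heterogeneity by spectra $L_1\ge\dots\ge L_d$ and $\zeta_1\ge\dots\ge\zeta_d$. For star-convex objectives, the best achievable excess loss has order
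\begin{equation}\label{eq:phi}
\Phi:=\sum_{j=1}^d\min\{R^2L_j,\ \theta R\zeta_j\},
\end{equation}
where $\theta=1/2$ for first-moment heterogeneity and $\theta=\sqrt\delta$ for second-moment heterogeneity. Each direction costs the smaller of its curvature and its heterogeneity. Muon attains $\Phi$ without knowing either spectrum. The aggregator prevents the adversary from spreading a large disagreement in a few directions over all the others, and orthogonalization limits the harm done in those few. Table~\ref{tab:compare} compares the guarantees.

\begin{table}[h]
\centering\small
\caption{Star-convex error floors, up to constants, for $\delta$ bounded away from $1/2$. The last column has $L_j=L/d$ and rank-one heterogeneity of unrestricted size.}\label{tab:compare}
\begin{tabular}{@{}llll@{}}
\toprule
Work & Type & Floor & Example\\
\midrule
\citet{source}, first moment & upper & $R\sum_j\zeta_j$ & $\infty$\\
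\citet{source}, second moment & upper & $R\sqrt{\delta d}\,(\sum_j\zeta_j^2)^{1/2}$ & $\infty$\\
This work, Muon & upper & $\Phi$ & $LR^2/d$\\
This work, all methods & lower & $\Phi$ & $LR^2/d$\\
This work, SGD, Adam, etc. & lower & $\max_k\min\{kR^2L_k,\theta R\zeta_1\sqrt k\}$ & $LR^2$\\
\bottomrule
\end{tabular}
\end{table}

Our constructions use several earlier ideas. One aggregator starts from the metric medoid of \citet{ny} and \citet{hsu}. The other starts from the filter of \citet{dkklms}, in the agnostic form of \citet{caf}; see \citet{zjs} for filtering up to $\delta=1/2$. We replace its scores by leverage scores, which \citet{cohen} used to reweight the rows of a matrix. Robust estimation in one fixed non-Euclidean norm was studied by \citet{scv} and, for the operator norm, by \citet{minsker18}. We need all singular values at once, which is not a convex requirement, and we combine scales in the spirit of \citet{lepski}. Our non-convex method combines the persistent filtering of \citet{sever} with a cumulative inner-product test similar to that of \citet{alistarh}.

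\section{Contribution}
Our results are as follows.
\begin{itemize}
\item \textbf{Spectrally robust aggregation.} We give two deterministic polynomial-time aggregators that control every singular value of the error. They have no dimension factor and work for every $\delta<1/2$ (Theorem~\ref{thm:agg}).
\item \textbf{The minimax floor.} With either aggregator, the weight-decay algorithm of \citet{source} reaches $O(\Phi)$ (Theorem~\ref{thm:star}). No method does better than $\Phi/2$ (Theorem~\ref{thm:lower}).
\item \textbf{A separation in robustness.} Every method that commutes with sign changes of the entries can be worse than Muon by a factor of order $d$. Muon with the Euclidean geometric median or the coordinate-wise median can be equally bad (Theorem~\ref{thm:sep}). To our knowledge, this is the first proof that a Muon-type method is more Byzantine-robust than SGD and Adam.
\item \textbf{A floor for each singular value.} For non-convex objectives, we find a point whose gradient spectrum is dominated by $\sqrt\delta$ times the heterogeneity spectrum, up to constant factors in the value and the index (Theorem~\ref{thm:nonconvex}). This is optimal in the same sense.
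\end{itemize}

\section{Preliminaries}
We consider the problem
\[
\min_{X\in\R^{d\times m}}\ f(X):=\frac1G\sum_{i\in\cG}f_i(X),\qquad d\le m,
\]
where $\cG\subseteq[n]$ is the unknown set of good workers and $G=|\cG|$. The Byzantine workers $\cB=[n]\setminus\cG$ see all messages and may collude. The server knows an integer $b$ with $|\cB|\le b$ and $1\le b<n/2$. We put
\[
\delta:=b/n,\qquad \gamma:=1-2\delta.
\]
Several layers can be treated as diagonal blocks of one matrix.

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the operator, nuclear and Frobenius norms. Singular values $s_j$ and eigenvalues $\lambda_j$ are listed in non-increasing order and are zero for $j>d$. If $M=USV^\top$ is a compact singular value decomposition (SVD), then $\polar(M):=UV^\top$, with $\polar(0)=0$. The matrix $\tail_r(M)$ is obtained by setting the $r$ largest singular values of $M$ to zero.

\paragraph{Robust aggregation.} Let $(Z_i)_{i\in\cG}$ have mean $\bar Z$. Their \emph{dispersion spectra} of orders $p=1$ and $p=2$ are
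\[
h^{(1)}_j:=\frac1G\sum_{i\in\cG}s_j(Z_i-\bar Z),\qquad
h^{(2)}_j:=\sqrt{\lambda_j(\Sigma)},\quad \Sigma:=\frac1G\sum_{i\in\cG}(Z_i-\bar Z)(Z_i-\bar Z)^\top .
\]
They refine the two usual measures: $\sum_jh_j^{(1)}$ is the mean nuclear-norm deviation, and $\sum_j(h_j^{(2)})^2$ is the Euclidean variance.

\begin{definition}[Spectrally robust aggregator]\label{def:agg}
Let $a\ge1$ be an integer and $c>0$. An aggregator is $(a,c)$-spectrally robust of order $p$ if, for all inputs and every $\cG\subseteq[n]$ with $|\cG|\ge n-b$, its output $\hat Z=\Agg(Z_1,\dots,Z_n)$ satisfies
\[
s_{ak+1}(\hat Z-\bar Z)\le c\,h^{(p)}_{k+1}\qquad\text{for all }k\ge0 .
\]
\end{definition}
Thus, for every $k$ at once, the error is a matrix of rank at most $ak$ plus a matrix whose norm bound does not involve the $k$ largest dispersions.

\paragraph{Assumptions.} We use the following conditions.

\begin{assumption}[Stochastic gradients]\label{as:noise}
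Conditionally on the past, the noises $\xi_i=g_i(X)-\nabla f_i(X)$ of the good workers are independent and have mean zero. They satisfy $\E\|N^{-1/2}\xi_i\|_F^2\le\sigma^2$, also conditionally, for a fixed matrix $N\succ0$ with $\tr N=1$.
\end{assumption}
A Euclidean variance bound $\sigma_F^2$ is the case $N=I/d$, $\sigma=\sqrt d\,\sigma_F$.

\begin{assumption}[Curvature spectrum]\label{as:smooth}
There is $\Lambda\succ0$ with eigenvalues $L_1\ge\dots\ge L_d$ such that, for all $i\in\cG$ and all $X,Y$,
\[
\|\Lambda^{-1/2}(\nabla f_i(X)-\nabla f_i(Y))\|_F\le\|\Lambda^{1/2}(X-Y)\|_F .
\]
\end{assumption}
Conditions of these two types are used by \citet{an} and \citet{kb}. Euclidean smoothness is the case $\Lambda\propto I$. Assumption~\ref{as:smooth} implies operator-norm smoothness with constant $L:=\sum_jL_j$.

\begin{assumption}[Heterogeneity spectrum of order $p$]\label{as:het}
There are $\infty\ge\zeta_1\ge\dots\ge\zeta_d\ge0$ such that, at every $X$, the gradients $(\nabla f_i(X))_{i\in\cG}$ satisfy $h_j^{(p)}\le\zeta_j$ for all $j$.
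\end{assumption}
The value $\infty$ is allowed, and the directions of disagreement may change with $X$. In \eqref{eq:phi} we take $\theta=1/2$ if $p=1$ and $\theta=\sqrt\delta$ if $p=2$.

\begin{assumption}[Star-convexity]\label{as:star}
The function $f$ has a minimizer $X^*$ with $\|X^*\|\le R$, and $\ip{\nabla f(X)}{X-X^*}\ge f(X)-f(X^*)$ for all $X$.
\end{assumption}

\section{Spectrally Robust Optimization}

\subsection{Algorithm Description}

We first define estimators for a single index $k\ge0$. Ties are broken by a fixed measurable rule.

\paragraph{Medoid ($p=1$).} For each $i$, take the $(\lfloor n/2\rfloor+1)$-th smallest of the numbers $s_{2k+1}(Z_i-Z_l)$, $l\in[n]$. The estimator $\textsc{Medoid}_k$ returns the input $Z_i$ for which this value is smallest.

\paragraph{Filter ($p=2$).} For non-zero weights $w\in[0,1]^n$, put
\[
|w|=\sum_iw_i,\qquad \mu_w=\frac1{|w|}\sum_iw_iZ_i,\qquad C_w=\sum_iw_i(Z_i-\mu_w)(Z_i-\mu_w)^\top .
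\]
Suppose $\lambda_r(C_w)>0$. Let $V\in\R^{d\times r}$ consist of the top $r$ eigenvectors of $C_w$, scaled so that $V^\top C_wV=I_r$. A \emph{filter step of order $r$} is the update
\[
w_i\leftarrow w_i(1-\varrho\tau_i),\qquad \tau_i:=\|V^\top(Z_i-\mu_w)\|_F^2,\qquad 0<\varrho\le 1/\max_{i:\,w_i>0}\tau_i .
\]
The step is \emph{full} if $\varrho$ equals its upper limit. A full step sets a positive weight to zero. Let
\[
r_k:=\lfloor4k/\gamma\rfloor+1 .
\]
The estimator $\textsc{Filter}_k$ starts from $w=\mathbf 1$. While $|w|>n-2b$ and $\lambda_{r_k}(C_w)>0$, it makes a step of order $r_k$ with the largest admissible $\varrho$ that keeps $|w|\ge n-2b$. It stops after at most $2b$ steps and returns $\mu_w$.

Algorithm~\ref{alg:agg} merges the estimates for dyadic values of $k$.

\begin{algorithm}[t]
\caption{Spectral Aggregation}\label{alg:agg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $Z_1,\dots,Z_n$, bound $b$, order $p$. Set $a_0=3$ if $p=1$ and $a_0=\lceil5/\gamma\rceil$ if $p=2$.
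\FOR{$\ell=0,\dots,\bar\ell:=\lceil\log_2d\rceil$}
\STATE $k_\ell\leftarrow2^\ell-1$, \ $\rho_\ell\leftarrow a_0k_\ell$, \ $A_\ell\leftarrow\textsc{Medoid}_{k_\ell}$ if $p=1$ and $A_\ell\leftarrow\textsc{Filter}_{k_\ell}$ if $p=2$
\ENDFOR
\STATE $u_\ell\leftarrow\max\{s_{2\rho_j+1}(A_i-A_j):\ell\le i<j\le\bar\ell\}$ for $\ell<\bar\ell$, and $u_{\bar\ell}\leftarrow0$
\STATE $\hat Z\leftarrow A_0$, \ $i\leftarrow0$
\FOR{$\ell=1,\dots,\bar\ell$}
\STATE {\bfseries if} $u_\ell\le u_i/2$ {\bfseries then} $\hat Z\leftarrow\hat Z+\tail_{2\rho_\ell}(A_\ell-A_i)$ and $i\leftarrow\ell$
\ENDFOR
\STATE {\bfseries Output:} $\hat Z$
\end{algorithmic}
\end{algorithm}

\paragraph{Weight decay.} For star-convex objectives we run Algorithm~2 of \citet{source} with radius $\beta R$. Start from $\|X^0\|\le R$ and $M_i^0=g_i(X^0)$, and iterate
\begin{equation}\label{eq:muon}
\begin{gathered}
M^t=\Agg(M_1^t,\dots,M_n^t),\qquad X^{t+1}=(1-\beta)X^t-\beta R\,\polar(M^t),\\
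M_i^{t+1}=(1-\alpha)M_i^t+\alpha\,g_i(X^{t+1})\quad(i\in\cG).
\end{gathered}
\end{equation}
The messages $M_i^t$ with $i\in\cB$ are arbitrary.

\paragraph{Auditing.} Without star-convexity, a low-rank error can keep raising the loss while the other directions lower it. Algorithm~\ref{alg:audit} therefore records the total decrease $\Gamma_i$ that the messages of worker $i$ claim for its own loss. It removes a worker whose claim becomes impossible. It also keeps the filter weights from one round to the next.

\begin{algorithm}[t]
\caption{Audited Muon}\label{alg:audit}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $X^0$, horizon $T$, constants $b,L,\Delta,\nu$, and $(\zeta_j)$
\STATE $\eta\leftarrow\sqrt{2\Delta/(LT)}$, \ $\bar\Gamma\leftarrow\Delta+T(L\eta^2/2+\eta\nu)$, \ $z_k\leftarrow\zeta_{k+1}+\nu/(k+1)$ for $0\le k<d$
\STATE $w\leftarrow\mathbf 1$, \ $\Gamma_i\leftarrow0$ for all $i$
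\FOR{$t=0,\dots,T-1$}
\STATE Each worker $i$ sends an estimate $Z_i^t$ of $\nabla f_i(X^t)$; $\mu_w$ and $C_w$ refer to these messages
\REPEAT
\STATE (F) if $\lambda_{r_{2k}}(C_w)>4nz_k^2/\gamma$ for some $k$, make a full filter step of order $r_{2k}$
\STATE (A) if $w_i>0$ and $\Gamma_i+\eta\ip{Z_i^t}{\polar(\mu_w)}>\bar\Gamma$ for some $i$, set $w_i\leftarrow0$
\UNTIL{neither rule applies}
\STATE $M^t\leftarrow\mu_w$, \ $X^{t+1}\leftarrow X^t-\eta\polar(M^t)$, \ $\Gamma_i\leftarrow\Gamma_i+\eta\ip{Z_i^t}{\polar(M^t)}$ for all $i$
\ENDFOR
\STATE {\bfseries Output:} the iterate $\hat X=X^t$ with the smallest $\|M^t\|_*$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Guarantees}
The proofs are in Appendices~\ref{app:agg}--\ref{app:nonconvex}. We begin with the aggregator.

\begin{theorem}[Aggregation]\label{thm:agg}
Algorithm~\ref{alg:agg} uses $O((n+\log d)^2)$ SVDs. It is $(a,c)$-spectrally robust of order $p$, with
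\[
(a,c)=\Big(30,\ \frac{78}\gamma\Big)\ \text{ for }p=1,\qquad
(a,c)=\Big(10\Big\lceil\frac5\gamma\Big\rceil,\ \frac{104\sqrt\delta}\gamma\Big)\ \text{ for }p=2 .
\]
\end{theorem}
For $p=2$, summing over the singular values gives $\|\hat Z-\bar Z\|_*=O(\gamma^{-2}\sqrt\delta\,\tr\Sigma^{1/2})$. Converting a Euclidean guarantee gives the larger quantity $\sqrt{d\,\tr\Sigma}$ in place of $\tr\Sigma^{1/2}$. The next theorem uses the whole spectrum and not only this sum. Let $\Delta_t:=\E f(X^t)-f(X^*)$.

\begin{theorem}[Star-convex case]\label{thm:star}
Let Assumptions~\ref{as:noise}--\ref{as:star} hold, let the aggregator be $(a,c)$-spectrally robust of order $p$, and let $0<\beta\le\alpha\le1$. Then the iterates \eqref{eq:muon} satisfy
\[
\Delta_T\le 4a\sum_{j=1}^d\min\{2R^2L_j,\ cR\zeta_j\}
+\Big(1-\frac\beta2\Big)^T(\Delta_0+4R\bar\sigma)+\frac{8\bar LR^2\beta}\alpha+4R\bar\sigma\sqrt\alpha ,
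\]
where $\bar L=(1+2ac)L$ and $\bar\sigma=(G^{-1/2}+2ac)\sigma$. With Algorithm~\ref{alg:agg}, the first term is at most $C\gamma^{-2}\Phi$ for an absolute constant $C$.
\end{theorem}
Take $\alpha=\min\{1,\varepsilon^2/(R\bar\sigma)^2\}$ and $\beta=\alpha\min\{1,\varepsilon/(\bar LR^2)\}$. For small $\varepsilon$, the last three terms are $O(\varepsilon)$ after $\tilde O(\bar L\bar\sigma^2R^4/\varepsilon^3)$ rounds. This has the same form as the rate of \citet{kb} for Muon without attackers.

The role of orthogonalization is visible in one inequality. The standard analysis charges $2\|E\|_*$ for an error $E$ in the gradient $F$. Lemma~\ref{lem:polar} shows that
\[
\ip F{\polar(F+E)}\ge\|F\|_*-2\sum_j\min\{s_j(F),s_j(E)\} .
\]
An error of rank $k$ therefore costs at most $2\sum_{j\le k}s_j(F)$, however large it is.

\begin{theorem}[Non-convex case]\label{thm:nonconvex}
Let Assumptions~\ref{as:smooth} and~\ref{as:het} hold with $p=2$, and let $\Delta>0$ satisfy $f_i(X^0)-\inf f_i\le\Delta$ for all $i\in\cG$. Suppose that, for some $N\succ0$ with $\tr N=1$,
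\begin{equation}\label{eq:accuracy}
\|N^{-1/2}(Z_i^t-\nabla f_i(X^t))\|_F\le\nu\qquad\text{for all }i\in\cG,\ t<T .
\end{equation}
Put $a'=2\lceil5/\gamma\rceil+1$. Then the output of Algorithm~\ref{alg:audit} satisfies, simultaneously for all $0\le k<d$,
\[
s_{a'k+1}(\nabla f(\hat X))\le\frac{8\sqrt\delta}\gamma\,\zeta_{k+1}+\frac{\varepsilon}{k+1},\qquad
\varepsilon:=\frac1\gamma\Big(\sqrt{\frac{2L\Delta}T}+8\nu\Big).
\]
\end{theorem}
Exact gradients give $\nu=0$. With i.i.d.\ stochastic gradients as in Assumption~\ref{as:noise}, each worker can use a geometric median of means in the Hilbert norm $\|N^{-1/2}\cdot\|_F$. From $O((1+\sigma^2/\nu^2)\log(2/\chi))$ samples, this estimator has error at most $\nu$ with probability at least $1-\chi$ \citep{minsker15}. Then \eqref{eq:accuracy} holds with probability at least $1-nT\chi$.

If the good workers disagree in only $k$ directions, so that $\zeta_{k+1}=0$, then all but $a'k$ singular values of the output gradient tend to zero with $\varepsilon$.

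\subsection{Lower Bounds}
The following bounds hold for convex quadratics with exact gradients, and for any number of rounds. They are proved in Appendix~\ref{app:lower}. Fix $n,b,p,R$ and the two spectra.

\begin{theorem}[Optimality]\label{thm:lower}
Consider any randomized method, with output $\hat X$.
\begin{enumerate}
\item[(i)] Some instance satisfying Assumptions~\ref{as:noise}--\ref{as:star} has $\E f(\hat X)-f(X^*)\ge\Phi/2$.
\item[(ii)] Let $2k+1\le d$ and $\zeta_{2k+1}<\infty$. For all large enough $\Delta$, some instance of Theorem~\ref{thm:nonconvex} has $\E\,s_{k+1}(\nabla f(\hat X))\ge\sqrt\delta\,\zeta_{2k+1}$.
\end{enumerate}
\end{theorem}
Hence the minimax star-convex floor lies between $\Phi/2$ and $C\gamma^{-2}\Phi$.

We next identify methods that cannot reach it. Let $\odot$ denote the entrywise product, and suppose that all $n$ workers follow the protocol for some functions $f_1,\dots,f_n$. Call a method \emph{sign-equivariant} if, for every $S\in\{\pm1\}^{d\times m}$, replacing each $f_i(X)$ by $f_i(S\odot X)$ changes the law of its output from that of $\hat X$ to that of $S\odot\hat X$.

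This class contains SGD, normalized SGD, signSGD, Adam and AdamW, started at zero. They may be combined with the mean, Krum, the Euclidean geometric median, the coordinate-wise median or trimmed mean, centered clipping, bucketing, nearest-neighbor mixing, or a spectral filter on the flattened messages. Each of these operations commutes with sign changes of the coordinates.

\begin{theorem}[Separation]\label{thm:sep}
Let $k$ be a power of two with $2\le k\le d$, and put
\[
\Phi_k^{\rm flat}:=\tfrac18\min\{kR^2L_k,\ \theta R\zeta_1\sqrt k\}.
\]
In each of the following cases, some instance satisfying Assumptions~\ref{as:noise}--\ref{as:star}, with rank-one heterogeneity, has $\E f(\hat X)-f(X^*)\ge\Phi_k^{\rm flat}$.
\begin{enumerate}
\item[(i)] The method is sign-equivariant.
\item[(ii)] We have $n=3b$ and $m\ge3k$, and the method is \eqref{eq:muon} with $X^0=0$. Its aggregator is deterministic, ignores the order of its inputs, and commutes with signed permutations of the $dm$ entries.
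\end{enumerate}
\end{theorem}
Part (ii) covers Muon with the Euclidean geometric median or the coordinate-wise median. So orthogonalization alone is not enough. Three examples show the size of the gap. In all of them $\delta\le1/3$, and $d$ is a power of two.

\paragraph{One unbounded direction.} Let $L_j=L/d$, $\zeta_1=\infty$ and $\zeta_2=0$. Muon with Algorithm~\ref{alg:agg} reaches $O(LR^2/d)$. Every sign-equivariant method has worst-case error at least $LR^2/8$. Returning $X=0$ without training already guarantees $LR^2/2$.

\paragraph{The factor $\sqrt d$.} Keep these spectra, but make $\zeta_1$ small. Then $\Phi=\theta R\zeta_1$ and $\Phi_d^{\rm flat}=\sqrt d\,\Phi/8$. The factor questioned by \citet{source} can therefore be removed, but not by any method covered by Theorem~\ref{thm:sep}.

\paragraph{Power laws.} Consider least-squares regression with a common feature second moment $\Lambda$ and local solutions $X_i^*$ satisfying $\|\Lambda^{1/2}(X_i^*-X^*)\|\le1$. Then $\Sigma\preceq\Lambda$, so we may take $\zeta_j=\sqrt{L_j}$. Let $p=2$, $R=1$ and $L_j=j^{-\omega}$ with $1<\omega<2$, and let $d$ be large. Splitting \eqref{eq:phi} at $j\asymp\delta^{-1/\omega}$, and taking $k\asymp\delta^{-1/(2\omega-1)}$, gives
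\[
\Phi\asymp\delta^{(\omega-1)/\omega},\qquad \Phi_k^{\rm flat}\asymp\delta^{(\omega-1)/(2\omega-1)} .
\]
Over the class with these spectra, Muon has a strictly better exponent in the Byzantine fraction. The earlier upper bound has order $\sqrt{\delta d}$ and diverges with $d$.

\subsection{Inexact Muon}
Theorem~\ref{thm:star} does not need an exact polar factor. Suppose the step uses a matrix $U$ with $\|U\|\le1$ and $\ip{M^t}U\ge\|M^t\|_*-\epsilon$. Then the bound grows by $2R\epsilon$; Appendix~\ref{app:star} proves it in this form.

The Newton--Schulz iteration $U\leftarrow(3U-UU^\top U)/2$, started at $M^t/\|M^t\|_F$, gives such a matrix. It maps a singular value $x\in[0,1]$ to $x'\in[0,1]$ with $1-x'=(1-x)^2(1+x/2)\le(1-x)^{3/2}$. After $l$ iterations, $x_0(1-x_l)\le x_0\exp(-(3/2)^lx_0)\le(2/3)^l$. Hence $\epsilon\le d\,\|M^t\|_F(2/3)^l$, and the size of a large singular value enters the iteration count only logarithmically.

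\paragraph{Scope and limitations.} Optimality concerns the floor, not the number of rounds. The constants are large and have not been optimized. The separations are worst-case statements over a class of problems, and we report no experiments. Assumption~\ref{as:smooth} is stronger than operator-norm smoothness with the same $L$, and we do not treat relative heterogeneity. Unlike \eqref{eq:muon}, Algorithm~\ref{alg:audit} needs the bounds $\zeta_j$ as input and needs each good loss to be bounded below.

\section{Conclusion}
For matrix-valued models, the price of Byzantine workers is determined by two spectra. Muon with a spectrally robust aggregator pays the minimax price for every pair of them, while standard entrywise methods can pay a factor of order $d$ more. It remains open whether the non-convex guarantee can be attained without knowing the heterogeneity spectrum.

\begin{thebibliography}{99}\small
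\bibitem[Alistarh et~al.(2018)]{alistarh} D.~Alistarh, Z.~Allen-Zhu, and J.~Li. Byzantine stochastic gradient descent. \emph{NeurIPS}, 2018.
\bibitem[Allouah et~al.(2023)]{nnm} Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. \emph{AISTATS}, 2023.
\bibitem[Allouah et~al.(2025)]{caf} Y.~Allouah, R.~Guerraoui, and J.~Stephan. Towards trustworthy federated learning with untrusted participants. \emph{ICML}, 2025.
\bibitem[An et~al.(2025)]{an} K.~An et al. ASGO: Adaptive structured gradient optimization. arXiv:2503.20762, 2025.
\bibitem[Bhatia(1997)]{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem[Blanchard et~al.(2017)]{blanchard} P.~Blanchard, E.~M. El~Mhamdi, R.~Guerraoui, and J.~Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. \emph{NeurIPS}, 2017.
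\bibitem[Bolatov et~al.(2026)]{bolatov} A.~Bolatov, S.~Horv\'ath, M.~Tak\'a\v{c}, and E.~Gorbunov. Byzantine-robust optimization under $(L_0,L_1)$-smoothness. arXiv:2603.12512, 2026.
\bibitem[Cohen et~al.(2015)]{cohen} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem[Diakonikolas et~al.(2016)]{dkklms} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
\bibitem[Diakonikolas et~al.(2019)]{sever} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, J.~Steinhardt, and A.~Stewart. Sever: A robust meta-algorithm for stochastic optimization. \emph{ICML}, 2019.
\bibitem[Hsu and Sabato(2016)]{hsu} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
\bibitem[H\"ubler et~al.(2026)]{hubler} F.~H\"ubler, T.~Pethick, and S.~Sra. Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560, 2026.
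\bibitem[Jordan et~al.(2024)]{jordan} K.~Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem[Karimireddy et~al.(2021)]{history} S.~P. Karimireddy, L.~He, and M.~Jaggi. Learning from history for Byzantine robust optimization. \emph{ICML}, 2021.
\bibitem[Karimireddy et~al.(2022)]{bucketing} S.~P. Karimireddy, L.~He, and M.~Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. \emph{ICLR}, 2022.
\bibitem[Kovalev(2025)]{kovalev} D.~Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.
\bibitem[Kovalev and Borodich(2025)]{kb} D.~Kovalev and E.~Borodich. Non-Euclidean SGD for structured optimization: Unified analysis and improved rates. arXiv:2511.11466, 2025.
\bibitem[Lepskii(1991)]{lepski} O.~V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 1991.
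\bibitem[Malinovsky et~al.(2026)]{source} G.~Malinovsky, Y.~Demidovich, and P.~Richt\'arik. Byzantine-robust Muon: Resilient momentum orthogonalization for distributed learning. arXiv:2611.13137, 2026.
\bibitem[Minsker(2015)]{minsker15} S.~Minsker. Geometric median and robust estimation in Banach spaces. \emph{Bernoulli}, 2015.
\bibitem[Minsker(2018)]{minsker18} S.~Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.}, 2018.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Pethick et~al.(2025)]{pethick} T.~Pethick et al. Training deep learning models with norm-constrained LMOs. \emph{ICML}, 2025.
\bibitem[Pillutla et~al.(2022)]{pillutla} K.~Pillutla, S.~M. Kakade, and Z.~Harchaoui. Robust aggregation for federated learning. \emph{IEEE Trans. Signal Process.}, 2022.
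\bibitem[Shi et~al.(2025)]{shi} Q.~Shi, J.~Peng, K.~Yuan, X.~Wang, and Q.~Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
\bibitem[Steinhardt et~al.(2018)]{scv} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.
\bibitem[Tao et~al.(2026)]{tao} H.~Tao, D.~Yu, D.~Zou, and L.~Zhang. When and why Muon wins: A complexity-theoretic separation from SGD. arXiv:2611.41906, 2026.
\bibitem[Yang et~al.(2024)]{yang} Y.-R. Yang, C.-W. Shi, and W.-J. Li. On the effect of batch size in Byzantine-robust distributed learning. \emph{ICLR}, 2024.
\bibitem[Yin et~al.(2018)]{yin} D.~Yin, Y.~Chen, K.~Ramchandran, and P.~Bartlett. Byzantine-robust distributed learning: Towards optimal statistical rates. \emph{ICML}, 2018.
\bibitem[Zhang and Lin(2026)]{zhanglin} J.~Zhang and T.~Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.
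\bibitem[Zhu et~al.(2022)]{zjs} B.~Zhu, J.~Jiao, and J.~Steinhardt. Robust estimation via generalized quasi-gradients. \emph{Information and Inference}, 2022.
\end{thebibliography}

\appendix

\section{Analysis of the Aggregators}\label{app:agg}

\paragraph{Standard facts.} We use the following inequalities \citep{bhatia}. They hold for matrices $A,B$ with $d$ rows, integers $i,j\ge0$ and $P\succ0$:
\begin{align}
s_{i+j+1}(A+B)&\le s_{i+1}(A)+s_{j+1}(B),\label{eq:weyl}\\
\textstyle\sum_j|s_j(A)-s_j(B)|&\le\|A-B\|_*,\label{eq:mirsky}\\
\|A\|_*&\le(\tr P)^{1/2}\|P^{-1/2}A\|_F,\label{eq:holder}\\
\textstyle\sum_{j\le d}s_j(A)^2/\lambda_j(P)&\le\|P^{-1/2}A\|_F^2 .\label{eq:trace}
\end{align}
These are the inequalities of Weyl, Mirsky and H\"older, and the trace rearrangement inequality for $AA^\top$ and $P^{-1}$. We also use the concavity of $Q\mapsto\tr Q^{1/2}$ on positive semidefinite matrices.

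In this appendix the inputs and the set $\cG$ are fixed, and $h_j=h_j^{(p)}$.

\begin{lemma}[Medoid]\label{lem:medoid}
The output $A$ of $\textsc{Medoid}_k$ satisfies $s_{3k+1}(A-\bar Z)\le6h^{(1)}_{k+1}/\gamma$.
\end{lemma}
\begin{proof}
Let $z=2h_{k+1}/\gamma$ and $\mathcal S=\{i\in\cG:s_{k+1}(Z_i-\bar Z)\le z\}$. By Markov's inequality, or trivially if $z=0$,
\[
|\mathcal S|>G(1-\gamma/2)\ge n(1-\delta)(1/2+\delta)\ge n/2 .
\]
By \eqref{eq:weyl}, $s_{2k+1}(Z_i-Z_l)\le2z$ for all $i,l\in\mathcal S$. So the minimized value is at most $2z$. This means that $s_{2k+1}(A-Z_l)\le2z$ for more than $n/2$ indices $l$. One of them lies in $\mathcal S$, and \eqref{eq:weyl} gives $s_{3k+1}(A-\bar Z)\le3z$.
\end{proof}

\begin{lemma}[Reweighting]\label{lem:anova}
If $0\le v\le w$ and $|v|>0$, then $C_v\preceq C_w$ and
\[
(\mu_v-\mu_w)(\mu_v-\mu_w)^\top\preceq\Big(\frac1{|v|}-\frac1{|w|}\Big)C_w .
\]
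\end{lemma}
\begin{proof}
Assume $v\ne w$, and put $y=w-v$ and $D=\mu_v-\mu_w$. Then $\mu_y-\mu_w=-|v|D/|y|$. Expanding $C_w$ around the two partial means gives
\[
C_w=C_v+C_y+\frac{|v|\,|w|}{|y|}DD^\top .
\]
All three terms are positive semidefinite, and both claims follow.
\end{proof}

Call $w$ \emph{safe} if $\sum_{i\in\cG}(1-w_i)\le\sum_{i\in\cB}(1-w_i)$. Let $w$ be safe, and let $v$ agree with $w$ on $\cG$ and vanish on $\cB$. Then $|v|-(|w|-|v|)\ge G-|\cB|\ge\gamma n\ge\gamma|w|$. Together with Lemma~\ref{lem:anova} for $v\le\mathbf 1_{\cG}$, this gives
\begin{equation}\label{eq:safe}
|w|\ge|v|\ge\gamma n,\qquad 1-\frac{|v|}{|w|}\le\delta,\qquad C_v\preceq n\Sigma .
\end{equation}

\begin{lemma}[Filter dichotomy]\label{lem:dichotomy}
Let $w$ be safe, $k\ge0$ and $z\ge h^{(2)}_{k+1}$. Put $a_0=\lceil5/\gamma\rceil$ and $c_0=8\sqrt\delta/\gamma$.
\begin{enumerate}
\item[(i)] If $\lambda_{r_k}(C_w)>4nz^2/\gamma$, then every filter step of order $r_k$ produces safe weights.
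\item[(ii)] If $\lambda_{r_k}(C_w)\le4nz^2/\gamma$, then $s_{a_0k+1}(\mu_{w'}-\bar Z)\le c_0z$ for all $0\le w'\le w$ with $|w'|\ge\gamma n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $r=r_k$, so that $k\le\gamma r/4$. Let $v$ be as in \eqref{eq:safe} and $D=\mu_v-\mu_w$.

(i) The step removes total weight $\varrho\sum_iw_i\tau_i=\varrho\tr(V^\top C_wV)=\varrho r$. We show that at most half of it is good.

Since $C_v\preceq C_w$, every eigenvalue of $V^\top C_vV$ is at most $1$. Moreover,
\[
\lambda_{k+1}(V^\top C_vV)\le\|V\|^2\lambda_{k+1}(C_v)\le\frac{nz^2}{\lambda_r(C_w)}\le\frac\gamma4 .
\]
Hence $\tr(V^\top C_vV)\le k+\gamma r/4\le\gamma r/2$. Lemma~\ref{lem:anova} and \eqref{eq:safe} give $|v|DD^\top\preceq\delta C_w$. Therefore
\[
\sum_{i\in\cG}w_i\tau_i=\tr\big(V^\top(C_v+|v|DD^\top)V\big)\le\frac{\gamma r}2+\delta r=\frac r2 .
\]

(ii) Write $\mu_{w'}-\bar Z=E_1+E_2$, where $E_1=(\mu_{w'}-\mu_w)-D$ and $E_2=\mu_v-\bar Z$. Apply Lemma~\ref{lem:anova} to $w'\le w$, to $v\le w$ and to $v\le\mathbf 1_\cG$. Each coefficient is at most $1/(\gamma n)-1/n=2\delta/(\gamma n)$. Since $(A-B)(A-B)^\top\preceq2AA^\top+2BB^\top$, we get
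\[
E_1E_1^\top\preceq\frac{8\delta}{\gamma n}C_w,\qquad E_2E_2^\top\preceq\frac{2\delta}\gamma\Sigma .
\]
By \eqref{eq:weyl},
\[
s_{r+k}(E_1+E_2)\le s_r(E_1)+s_{k+1}(E_2)\le(\sqrt{32}+\sqrt2)\frac{\sqrt\delta\,z}\gamma\le c_0z .
\]
Finally, $r+k\le a_0k+1$.
\end{proof}

\begin{lemma}[Filter]\label{lem:filter}
The output $A$ of $\textsc{Filter}_k$ satisfies $s_{a_0k+1}(A-\bar Z)\le c_0h^{(2)}_{k+1}$, with $a_0,c_0$ as in Lemma~\ref{lem:dichotomy}.
\end{lemma}
\begin{proof}
Let $z=h_{k+1}$. We claim that some weight vector of the run satisfies $\lambda_{r_k}(C_w)\le4nz^2/\gamma$.

Suppose not. By Lemma~\ref{lem:dichotomy}(i), all vectors of the run are safe, and the run ends with $|w|=n-2b$. A safe vector that has lost weight $2b$ has lost at least $b$ on $\cB$, so it vanishes on $\cB$. Then $C_w\preceq n\Sigma$ by \eqref{eq:safe}. As $r_k\ge k+1$, this gives $\lambda_{r_k}(C_w)\le nz^2$, a contradiction.

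The first vector $w$ with the claimed property is safe, by Lemma~\ref{lem:dichotomy}(i). The final vector $w'$ need not be safe, but it satisfies $w'\le w$ and $|w'|\ge\gamma n$. Apply Lemma~\ref{lem:dichotomy}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
Let $c_0=6/\gamma$ if $p=1$ and $c_0=8\sqrt\delta/\gamma$ if $p=2$. Put $y_\ell=c_0h_{k_\ell+1}$. By Lemmas~\ref{lem:medoid} and~\ref{lem:filter},
\begin{equation}\label{eq:level}
s_{\rho_\ell+1}(A_\ell-\bar Z)\le y_\ell .
\end{equation}
The sequence $y_\ell$ is non-increasing and $\rho_\ell$ is increasing. So \eqref{eq:weyl} gives $u_\ell\le2y_\ell$.

\emph{Step 1 (telescoping).} Let $\ell_0=0$, and let $\ell_1<\ell_2<\cdots$ be the levels that pass the test in the last loop. Write
\[
A_{\ell_{i+1}}-A_{\ell_i}=P_i+W_i,
\]
where $W_i$ is the tail added to $\hat Z$. Then $P_i$ has rank at most $2\rho_{\ell_{i+1}}$, and $\|W_i\|\le u_{\ell_i}$. Since $\hat Z=A_0+\sum_iW_i$,
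\[
\hat Z-A_{\ell_i}=-\sum_{j<i}P_j+\sum_{j\ge i}W_j .
\]
The first sum has rank at most $2\sum_{\ell\le\ell_i}\rho_\ell$. The second has norm at most $2u_{\ell_i}$, because $u_{\ell_{j+1}}\le u_{\ell_j}/2$.

\emph{Step 2 (an arbitrary level).} Fix $\ell$, and take the largest $\ell_i\le\ell$. Either $\ell_i=\ell$, or level $\ell$ failed the test. In both cases $u_{\ell_i}\le2u_\ell\le4y_\ell$. If $\ell_i<\ell$, we also have $s_{2\rho_\ell+1}(A_{\ell_i}-A_\ell)\le u_{\ell_i}$. Now decompose
\[
\hat Z-\bar Z=(\hat Z-A_{\ell_i})+(A_{\ell_i}-A_\ell)+(A_\ell-\bar Z).
\]
By Step~1 and \eqref{eq:level}, this is a matrix of rank at most $2\sum_{\ell'\le\ell}\rho_{\ell'}+\rho_\ell$ plus a matrix of norm at most $3u_{\ell_i}+y_\ell$. Since $\rho_{\ell'-1}\le\rho_{\ell'}/2$, we conclude that
\[
s_{5\rho_\ell+1}(\hat Z-\bar Z)\le13y_\ell .
\]

\emph{Step 3 (an arbitrary index).} The claim is trivial for $k\ge d$. For $k<d$, take the least $\ell$ with $k_\ell\ge k$. Then $\ell\le\bar\ell$ and $k_\ell\le2k$. Hence $s_{10a_0k+1}(\hat Z-\bar Z)\le13c_0h_{k+1}$.

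The medoids share at most $n^2$ SVDs. Each filter uses at most $2b+1$, and the merging uses $O(\bar\ell^{\,2})$.
\end{proof}

\section{Analysis for Star-Convex Functions}\label{app:star}

We prove Theorem~\ref{thm:star} together with its inexact version. Call $U$ an \emph{$\epsilon$-polar factor} of $M$ if $\|U\|\le1$ and $\ip MU\ge\|M\|_*-\epsilon$. The exact factor has $\epsilon=0$. Integrating Assumption~\ref{as:smooth} along a segment shows that $f$, and likewise each good $f_i$, satisfies
\begin{equation}\label{eq:quad}
f(X+D)-f(X)-\ip{\nabla f(X)}D\le\tfrac12\|\Lambda^{1/2}D\|_F^2\le\tfrac L2\|D\|^2 .
\end{equation}

\begin{lemma}[Orthogonalization caps each error]\label{lem:polar}
If $U$ is an $\epsilon$-polar factor of $F+E$, then
\[
\ip FU\ge\|F\|_*-2\sum_j\min\{s_j(F),s_j(E)\}-\epsilon .
\]
\end{lemma}
\begin{proof}
We have $\ip FU\ge\|F+E\|_*-\|E\|_*-\epsilon$. By \eqref{eq:mirsky} for $F$ and $-E$,
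\[
\|F+E\|_*\ge\sum_j|s_j(F)-s_j(E)|=\|F\|_*+\|E\|_*-2\sum_j\min\{s_j(F),s_j(E)\}.\qedhere
\]
\end{proof}

For a non-negative sequence $y=(y_j)$, define
\[
\psi(y):=\sum_{j=1}^d\min\{4R^2L_j,\ 2Ry_j\} .
\]
This function is monotone and $2R$-Lipschitz in the $\ell_1$ norm. We write $s(E)$ for the sequence of singular values of $E$.

\begin{lemma}[Descent bound]\label{lem:descent}
Let Assumptions~\ref{as:smooth} and~\ref{as:star} hold, and let $\|X\|\le R$ and $0<\beta\le1$. Let $U$ be an $\epsilon$-polar factor of an arbitrary matrix $M$, and put $X^+=(1-\beta)X-\beta RU$. Then $\|X^+\|\le R$, $\|X^+-X\|\le2\beta R$, and
\[
f(X^+)-f(X^*)\le\Big(1-\frac\beta2\Big)\big(f(X)-f(X^*)\big)+\beta\,\psi\big(s(M-\nabla f(X))\big)+2L\beta^2R^2+\beta R\epsilon .
\]
\end{lemma}
\begin{proof}
The two norm bounds follow from the triangle inequality. Put $F=\nabla f(X)$, $E=M-F$ and $\Delta_X=f(X)-f(X^*)$. Star-convexity gives $-\ip FX\le-\Delta_X+R\|F\|_*$. By \eqref{eq:quad} and Lemma~\ref{lem:polar},
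\begin{align*}
f(X^+)-f(X^*)&\le\Delta_X-\beta\ip FX-\beta R\ip FU+2L\beta^2R^2\\
&\le(1-\beta)\Delta_X+2\beta R\sum_j\min\{s_j(F),s_j(E)\}+2L\beta^2R^2+\beta R\epsilon .
\end{align*}
Young's inequality gives $2Rs_j(F)\le s_j(F)^2/(4L_j)+4R^2L_j$. Therefore
\[
2R\sum_j\min\{s_j(F),s_j(E)\}\le\frac14\sum_j\frac{s_j(F)^2}{L_j}+\psi(s(E)).
\]
Taking $D=-\Lambda^{-1}F$ in \eqref{eq:quad} shows that $\|\Lambda^{-1/2}F\|_F^2\le2\Delta_X$. By \eqref{eq:trace}, the first term on the right is at most $\Delta_X/2$.
\end{proof}

For $i\in\cG$, let $e_i^t=M_i^t-\nabla f_i(X^t)$, and let $\bar e^t$ be the mean of these errors. Let $\mathbf E^t=G^{-1/2}[e_i^t]_{i\in\cG}$ be the $d\times mG$ matrix that places them side by side. Put $q=1-\alpha$. The next lemma adapts the momentum calculation of \citet{source} to $\mathbf E^t$.

\begin{lemma}[Momentum error]\label{lem:momentum}
For all $t\ge0$,
\[
\E\|\mathbf E^t\|_*\le\frac{2qL\beta R}\alpha+\sigma(q^t+\sqrt\alpha),\qquad
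\E\|\bar e^t\|_*\le\frac{2qL\beta R}\alpha+\frac\sigma{\sqrt G}(q^t+\sqrt\alpha).
\]
\end{lemma}
\begin{proof}
Unrolling the momentum recursion gives $e_i^t=D_i+\Xi_i$, where
\[
D_i=\sum_{l=1}^tq^{t-l+1}\big(\nabla f_i(X^{l-1})-\nabla f_i(X^l)\big),\qquad
\Xi_i=q^t\xi_i^0+\alpha\sum_{l=1}^tq^{t-l}\xi_i^l .
\]
Each step has norm at most $2\beta R$. So Assumption~\ref{as:smooth} gives $\|\Lambda^{-1/2}D_i\|_F\le2q\sqrt L\beta R/\alpha$. The same bound holds for the mean of the $D_i$ and for $G^{-1/2}[D_i]_{i\in\cG}$. Applying \eqref{eq:holder} with $P=\Lambda$ yields the first term of each claim.

The noises are martingale differences, so
\[
\E\|N^{-1/2}\Xi_i\|_F^2\le\sigma^2\Big(q^{2t}+\frac{\alpha^2}{1-q^2}\Big)\le\sigma^2(q^{2t}+\alpha).
\]
The same bound holds for $G^{-1/2}[\Xi_i]_{i\in\cG}$. For the mean of the $\Xi_i$ it is divided by $G$, by conditional independence. Applying \eqref{eq:holder} with $P=N$, and then Jensen's inequality, yields the second terms.
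\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Fix $t$ and drop it from the notation in Steps 1 and 2. Let $h$ and $h'$ be the dispersion spectra of the good momenta and of the good gradients at $X$. Then $h'\le\zeta$.

\emph{Step 1 (comparing the spectra).} By concavity,
\[
\|\bar e\|_*\le\frac1G\sum_{i\in\cG}\|e_i\|_*\le\tr\Big(\frac1G\sum_{i\in\cG}e_ie_i^\top\Big)^{1/2}=\|\mathbf E\|_* .
\]
If $p=1$, then \eqref{eq:mirsky} gives $\|h-h'\|_1\le G^{-1}\sum_{i\in\cG}\|e_i-\bar e\|_*$. If $p=2$, the dispersion spectrum of $(Z_i)$ consists of the singular values of $G^{-1/2}[Z_i-\bar Z]_{i\in\cG}$. Then \eqref{eq:mirsky} gives
\[
\|h-h'\|_1\le\|G^{-1/2}[e_i-\bar e]_{i\in\cG}\|_*\le\|\mathbf E\|_*+\|\bar e\|_* .
\]
In both cases $\|h-h'\|_1\le2\|\mathbf E\|_*$.

\emph{Step 2 (aggregation error).} Let $\bar M=\nabla f(X)+\bar e$ be the mean good momentum. For $ak<j\le\min\{a(k+1),d\}$, we have $L_j\le L_{k+1}$ and $s_j(M-\bar M)\le ch_{k+1}$. Hence $\psi(s(M-\bar M))\le a\psi(ch)$. The Lipschitz property of $\psi$, inequality \eqref{eq:mirsky} and Step~1 give
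\[
\psi\big(s(M-\nabla f(X))\big)\le a\psi(c\zeta)+2R\big(\|\bar e\|_*+2ac\|\mathbf E\|_*\big).
\]
This holds for every choice of the Byzantine messages.

\emph{Step 3 (unrolling).} Insert this bound into Lemma~\ref{lem:descent}, take expectations, and use Lemma~\ref{lem:momentum}. Since $4q\bar L/\alpha+2L\le4\bar L/\alpha$, we obtain
\[
\Delta_{t+1}\le\Big(1-\frac\beta2\Big)\Delta_t+\beta\Big(a\psi(c\zeta)+\frac{4\bar LR^2\beta}\alpha+2R\bar\sigma\sqrt\alpha+R\epsilon\Big)+2\beta R\bar\sigma q^t .
\]
Now use $\sum_{t\ge0}(1-\beta/2)^t=2/\beta$ and, since $\beta\le\alpha$,
\[
\sum_{t<T}(1-\beta/2)^{T-1-t}q^t\le\frac{(1-\beta/2)^T}{\alpha-\beta/2}\le\frac2\beta(1-\beta/2)^T .
\]
Because $2a\psi(c\zeta)=4a\sum_j\min\{2R^2L_j,cR\zeta_j\}$, this gives the stated bound plus $2R\epsilon$. For Algorithm~\ref{alg:agg} we have $a=O(1/\gamma)$ and $c=O(\theta/\gamma)$, which proves the last claim.
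\end{proof}

\section{Analysis for Non-Convex Functions}\label{app:nonconvex}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Let $e_i^t=Z_i^t-\nabla f_i(X^t)$ for $i\in\cG$, with mean $\bar e^t$. Centering does not increase a sum of squared Hilbert norms. So \eqref{eq:accuracy} and \eqref{eq:holder} show that $e_i^t$, $\bar e^t$ and $G^{-1/2}[e_i^t-\bar e^t]_{i\in\cG}$ all have nuclear norm at most $\nu$. Since $s_{k+1}(A)\le\|A\|_*/(k+1)$, inequality \eqref{eq:weyl} shows that the good messages of every round satisfy
\begin{equation}\label{eq:zk}
h^{(2)}_{2k+1}\le\zeta_{k+1}+\frac\nu{k+1}=z_k .
\end{equation}

\emph{Step 1 (the weights stay safe).} Rule (F) preserves safety, by \eqref{eq:zk} and Lemma~\ref{lem:dichotomy}(i) with index $2k$. For $i\in\cG$ and any $U$ with $\|U\|\le1$, inequality \eqref{eq:quad} gives
\[
\eta\ip{Z_i^t}U\le f_i(X^t)-f_i(X^t-\eta U)+L\eta^2/2+\eta\nu .
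\]
Sum this over the earlier steps and the tentative current step. The function values telescope to at most $\Delta$, so $\Gamma_i+\eta\ip{Z_i^t}U\le\bar\Gamma$. Thus rule (A) removes only Byzantine weight, and it also preserves safety. By \eqref{eq:safe}, $|w|\ge\gamma n$ throughout. Each application of a rule sets a positive weight to zero, so there are at most $2b$ applications in the whole run.

\emph{Step 2 (the filtered mean becomes small).} Let $w^t$ be the weights that define $M^t$, and put $w^T=0$. Let $\Gamma_i^t$ be the value of $\Gamma_i$ at the start of round $t$. Summation by parts gives
\[
\sum_{t<T}w_i^t(\Gamma_i^{t+1}-\Gamma_i^t)=\sum_{t<T}(w_i^t-w_i^{t+1})\Gamma_i^{t+1}\le\bar\Gamma\qquad\text{for every }i\in[n].
\]
Indeed, the differences $w_i^t-w_i^{t+1}$ are non-negative and sum to at most one. A positive difference requires $w_i^t>0$, and then $\Gamma_i^{t+1}\le\bar\Gamma$ by rule (A).

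Summed over $i$, the left side equals $\eta\sum_{t<T}|w^t|\,\|M^t\|_*$. Therefore
\[
\min_{t<T}\|M^t\|_*\le\frac{\bar\Gamma}{\gamma\eta T}=\frac1\gamma\Big(\sqrt{\frac{2L\Delta}T}+\nu\Big).
\]

\emph{Step 3 (the true gradient).} Consider the output round $t$, and let $\bar Z^t$ be the mean good message. Rule (F) does not apply to $w^t$. So Lemma~\ref{lem:dichotomy}(ii), with index $2k$ and $w'=w=w^t$, gives $s_{2a_0k+1}(\bar Z^t-M^t)\le c_0z_k$. Write
\[
\nabla f(X^t)=(\bar Z^t-M^t)+(M^t-\bar e^t).
\]
By \eqref{eq:weyl},
\[
s_{(2a_0+1)k+1}(\nabla f(X^t))\le c_0\zeta_{k+1}+\frac{(c_0+1)\nu+\|M^t\|_*}{k+1}.
\]
Since $c_0+1\le7/\gamma$, the numerator is at most $\varepsilon$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

Throughout, $\Lambda=\diag(L_1,\dots,L_d)$, and each Byzantine worker follows the protocol for a function assigned to it. Smaller matrices are padded with zeros to size $d\times m$. Every function below has the form $\frac12\sum_j\kappa_j\|X_{j,:}\|_2^2$ plus a linear term, with $0\le\kappa_j\le L_j$. Such functions are convex and satisfy Assumption~\ref{as:smooth}.

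We use the indistinguishability argument of \citet{bucketing} with the following building block. Put $\pi=b/(n-b)$.

\begin{lemma}[Two-point heterogeneity]\label{lem:twopoint}
Suppose that $n-2b$ good workers hold $\varphi$, and the other $b$ good workers hold $\varphi-\ip D\cdot/\pi$. Then $f=\varphi-\ip D\cdot$. Assumption~\ref{as:het} holds if $s_j(D)\le\theta\zeta_j$ for all $j$.
\end{lemma}
\begin{proof}
The deviation $\nabla f_i-\nabla f$ equals $D$ for a fraction $1-\pi$ of the good workers, and $-(1-\pi)D/\pi$ for the rest. Hence
\[
h_j^{(1)}=2(1-\pi)s_j(D)\le2s_j(D),\qquad h_j^{(2)}=\sqrt{\frac{n-2b}b}\,s_j(D)\le\frac{s_j(D)}{\sqrt\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Give $\varphi$ to $n-2b$ workers, and give $\varphi-\ip D\cdot/\pi$ and $\varphi+\ip D\cdot/\pi$ to two groups of $b$ workers. Either group may be the Byzantine one. This gives two instances, with objectives $f^\pm=\varphi\mp\ip D\cdot$, on which $\hat X$ has the same law.

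(i) Let $\kappa_j=\min\{L_j,\theta\zeta_j/R\}$, which is non-increasing in $j$. Take $\varphi(X)=\frac12\sum_j\kappa_j\|X_{j,:}\|_2^2$ and $D=R\diag(\kappa_1,\dots,\kappa_d)$. Lemma~\ref{lem:twopoint} applies, and $f^\pm$ is minimized at $\pm RI_d$. For every $X$, the average of the two excess losses is at least
\[
\frac14\sum_j\kappa_j\big[(X_{jj}-R)^2+(X_{jj}+R)^2\big]\ge\frac{R^2}2\sum_j\kappa_j=\frac\Phi2 .
\]

(ii) Take $\varphi(X)=\frac12\|\Lambda^{1/2}(X-X^0)\|_F^2$ and $D=\sqrt\delta\,\zeta_{2k+1}I_{2k+1}$. Both instances are admissible once $\Delta\ge\|\Lambda^{-1/2}D\|_F^2/(2\pi^2)$. Their gradients differ by $2D$ at every point. So \eqref{eq:weyl} gives
\[
s_{k+1}(\nabla f^+(X))+s_{k+1}(\nabla f^-(X))\ge2\sqrt\delta\,\zeta_{2k+1}\qquad\text{for all }X.
\]

In both parts, take expectations at $X=\hat X$ and choose the worse instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
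We may assume $\zeta_1>0$. Let $J$ be the $k\times k$ all-ones matrix. Let $H$ be the Sylvester--Hadamard matrix of order $k$. It has entries $\pm1$ and satisfies $HH^\top=kI$ and $\ip HJ=k$. For $0<\kappa\le L_k$, let $\varphi_\kappa(X)=\frac\kappa2\sum_{j\le k}\|X_{j,:}\|_2^2$.

\emph{Part (i).} Put $\kappa=\min\{L_k,\theta\zeta_1/(R\sqrt k)\}$ and $\tau=\kappa R/\sqrt k$. Give
\[
\varphi=\varphi_\kappa+\tau\ip{J+H}\cdot
\]
to $n-2b$ workers. Give $\varphi-\tau\ip J\cdot/\pi$ to a first group of $b$ workers, and $\varphi-\tau\ip H\cdot/\pi$ to a second group.

In the first instance, the second group is Byzantine. Lemma~\ref{lem:twopoint} applies with $D=\tau J$, which has rank one and norm $\tau k\le\theta\zeta_1$. The objective is $f=\varphi_\kappa+\tau\ip H\cdot$. Its minimizer $-\tau H/\kappa$ has operator norm $R$. The excess loss of the output $\hat X$ is $\varphi_\kappa(\hat X+\tau H/\kappa)$.

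Let $S$ equal $H$ on the leading $k\times k$ block and $1$ elsewhere. The map $X\mapsto S\odot X$ exchanges $J$ and $H$ and preserves $\varphi_\kappa$. Composing all functions with it therefore fixes $\varphi$ and exchanges the functions of the two groups. In the second instance we use these composed functions, and the first group is Byzantine. The good workers then hold the same functions as before, so the objective is again $f$. By equivariance, the output has the law of $S\odot\hat X$. Its excess loss is
\[
\varphi_\kappa(S\odot\hat X+\tau H/\kappa)=\varphi_\kappa(\hat X+\tau J/\kappa).
\]
By the parallelogram law, the average of the two excess losses is at least
\[
\frac{\tau^2}{8\kappa}\|H-J\|_F^2=\frac{\kappa R^2}{8k}(2k^2-2k)\ge\frac{\kappa R^2k}8=\Phi_k^{\rm flat}.
\]

\emph{Part (ii).} Put $\kappa=\min\{L_k,\zeta_1/(R\sqrt{3k})\}$ and $\tau=\kappa R/\sqrt{2k}$. Define the $k\times3k$ matrices
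\[
P=\tau[H,\,-H,\,0],\qquad Q=\tau[J,\,J,\,-2J],\qquad (B_1,B_2,B_3)=(P+Q,\ P-Q,\ -2P).
\]
Split the workers into three groups of size $b$, and give $\varphi_\kappa+\ip{B_l}\cdot$ to group $l$. Group~3 is Byzantine. The good deviations are $\pm Q$, which have rank one and norm $\sqrt6\,\tau k\le\zeta_1$. The objective is $f=\varphi_\kappa+\ip P\cdot$. Its minimizer $-P/\kappa$ has operator norm $R$, and
\[
f(0)-f(X^*)=\frac{\kappa R^2k}2\ge\Phi_k^{\rm flat}.
\]

It remains to show that the method never leaves $0$. At $X=0$, group $l$ sends $B_l$. At each entry of the $k\times3k$ block, the triple $(B_1,B_2,B_3)/(2\tau)$ is one of
\[
(1,0,-1),\qquad(0,-1,1),\qquad(-1,1,0).
\]
Each of these triples occurs at exactly $k^2$ entries.

Fix one triple, and exchange the two groups on which it is non-zero. This negates that triple, and turns each of the other two triples into the negative of the other. So the exchange has the same effect on the inputs as a signed permutation of the entries that negates, in place, every entry carrying the fixed triple. The aggregate is unchanged by the exchange and commutes with the signed permutation. Hence it vanishes at those entries.

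This applies to all three triples. Outside the block all inputs are zero, so the aggregate vanishes there by sign symmetry. Thus $M^0=0$ and $X^1=0$. The momenta do not change, and by induction $X^t=0$ for all $t$.
\end{proof}

\end{document}
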